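# Determining How Many Random Bits Linear Reparameterizations Need to Reach Convex Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian random slice of $\mathbb R^P$ reaches a compact convex low-loss region once its dimension passes the statistical dimension $d_{\rm conic}$ of the region's polar cone. Scalable implementations regenerate the slice from a seed, so only finitely many slices can occur. We determine what this costs in the worst case. To reach every compact convex target with $d_{\rm conic}\le k$ with a fixed probability, a linear map of latent dimension $d$ needs

$$
(1+o(1))\,\frac P2\log_2\frac{1-k/P}{1-k/d}
$$

random bits, and this many suffice. The formula holds when $k$ and $P-d$ tend to infinity, $d$ lies beyond the Gaussian transition window, and the displayed quantity is much larger than $\log P$. The lower bound uses a polytope built from the map's own slices. The matching map is nonconstructive and rests on a sharp approximation of convex cones by finitely generated ones. The same method gives the optimal constant in Gordon's escape theorem for matrices drawn with $b\gg\log P$ random bits. By contrast, $O(\log P)$ bits preserve the Gaussian success probabilities of all convex quadratic losses to any fixed accuracy.

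## 1 Introduction

A network with $P$ parameters can be trained through a much shorter latent vector by setting

$$
\theta=\theta_0+Az,\qquad z\in\mathbb R^d,
$$

where $A$ is a frozen random matrix. Training can succeed only if the slice $\theta_0+\operatorname{range}(A)$ meets the low-loss region. Li et al. [2] observed that success appears abruptly as $d$ grows, and Larsen et al. [3] explained this through Gaussian width.

Cheng et al. [1] develop this picture in two directions. Their conic theorem, derived from [6], places the transition for every compact convex target at the statistical dimension $d_{\rm conic}$ of a polar cone. Their Random Mapping Networks avoid storing the $dP$ entries of $A$ by regenerating them from a seed, whose storage is counted as $O(1)$. The theorem concerns an ideal Gaussian matrix, as they note, whereas a $b$-bit seed can produce only $2^b$ slices. How far can the randomness be reduced before the guarantee of the conic theorem is lost?

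We answer this question to leading order. Under the assumptions of Theorem 1, the best $b$-bit map reaches all convex targets with $d_{\rm conic}\le k$ at the dimension $d$ given by

$$
\frac{k}{P-k}=\bigl(1-4^{-b/P}\bigr)\,\frac{d}{P-d},
\tag{1}
$$

up to a factor $1+o(1)$ in $b$. The relevant resource is therefore the number of random bits per ambient parameter.

The contributions are the following.

- **Lower bound.** For every seeded linear map we construct a polytope that almost all of its slices miss, and whose conic dimension is essentially at most the value of $k$ in (1). Layer-wise and Hadamard maps are included.
- **Matching construction.** We prove that one nested family of maps attains (1), simultaneously for all targets and latent dimensions. The main step shows that every target contains a polytope with about $2^b$ vertices whose conic dimension is at most about the value of $d$ in (1).
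- **Extensions.** We obtain the corresponding sharp form of Gordon's theorem for arbitrary sets and a logarithmic seed length for quadratic losses. For $d$ between a large multiple of $k$ and $P/2$, we give an explicit generator that is optimal up to a factor $O(\log P)$.

## 2 Related Work

**Seeded reparameterizations.** Regenerating a random basis from a seed is used by Gressmann et al. [4], in PRANC [5], and in [1]. The geometric analyses in [1, 3] assume a uniformly random subspace. They rest on Gordon's escape theorem [7] and the kinematic bounds of Amelunxen, Lotz, McCoy and Tropp [6].

**Random intersections with less randomness.** Oymak and Tropp [8] show that the Gaussian phase transition persists for a large class of matrices with independent entries. Such matrices consume at least order $dP$ bits. Oymak, Recht and Soltanolkotabi [9], following the chaining approach of Klartag and Mendelson [10], embed arbitrary sets using a restricted isometry and $P$ random signs, at a loss of constant or logarithmic factors in dimension. These are the closest upper bounds we know, and neither identifies the tradeoff between bits and dimension.

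Much less randomness suffices for narrower tasks, such as Johnson–Lindenstrauss embeddings [11] and sparse recovery [12]. Borst et al. [13] derandomize Gordon's theorem up to constants when the set is given to the algorithm. Here the map is fixed before the target is known.

**Covering and sampling arguments.** The factor $1-4^{-b/P}$ is the one in Shannon's Gaussian distortion–rate function [14], and Lemma 1 is a form of the classical converse. Lemma 2 is a mean-square version of Wyner's soft covering lemma [15], proved by the truncation used for importance sampling in [16]. Replacing a distribution by a small sample of seeds is Newman's idea [17].

Newman's argument does not apply directly, because there are too many convex targets for a union bound. The new step is Lemma 3, which reduces the class of targets at exactly the cost that the lower bound forces. Barvinok [18] gives uniform polytope approximations of a similar kind, with error measured by containment instead of statistical dimension.

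## 3 Methodology

### 3.1 Problem Setup and Seeded Reparameterization

Throughout, $P\ge8$ and $\theta_0=0$. The vector $g$ is standard Gaussian in $\mathbb R^P$, and $c,c_0,c_1,\dots$ are absolute constants. For $1\le d<P$, put $\mu=\min\{d,P-d\}$.

A *target* is a nonempty compact convex set $S\subset\mathbb R^P$ with $0\notin S$. Its cone $C_S=\{t\theta:t\ge0,\ \theta\in S\}$ is closed and convex. A subspace meets $S$ exactly when it contains a nonzero point of $C_S$ [1, Appendix A]. As in [1], define

$$
d_{\rm conic}(S):=\delta(C_S^\circ)=\mathbb E\operatorname{dist}^2(g,C_S)=P-\mathbb E\|\Pi_{C_S}g\|^2,
$$

where $\Pi_C$ is Euclidean projection onto $C$. A *Gaussian slice* is the range of a $P\times d$ matrix with independent standard Gaussian entries.

**Fact 1** ([6, Theorem 7.1]). *Let $k=d_{\rm conic}(S)$ and $\lambda\ge0$. A Gaussian slice of dimension $d\ge k+\lambda$ misses $S$ with probability at most*

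$$
4\exp\Bigl(-\frac{\lambda^2/8}{\min\{k,P-k\}+\lambda}\Bigr).
$$

For $\lambda=d-k$ we have $\min\{k,P-k\}\le\mu+\lambda$. Hence, for each $\eta\in(0,1)$, there is a constant $t_\eta$ such that the miss probability is at most $\eta/2$ whenever

$$
d_{\rm conic}(S)\le d-t_\eta\sqrt\mu .
\tag{2}
$$

**Definition 1 (Seeded map).** A *$b$-bit map* of dimension $d$ is any family of real $P\times d$ matrices $A_s$, indexed by a uniformly random seed $s\in\{0,1\}^b$. The seed $s$ *reaches* $S$ if $\operatorname{range}(A_s)$ meets $S$. A *nested* $b$-bit map is a family of $P\times P$ matrices, used at dimension $d$ through its first $d$ columns.

Nothing is assumed about how $A_s$ is computed. For a layer-wise map, $b$ counts the independent seed bits of all layers together. Nestedness is the property required for the adaptive expansion in [1].

**Definition 2 (Critical seed length).** Let $b_\eta(P,k,d,n)$ be the least $b$ for which some $b$-bit map of dimension $d$ has the following property. Each target that has $d_{\rm conic}\le k$ and is an intersection of at most $n$ half-spaces is reached with probability at least $1-\eta$. The value $n=\infty$ covers all targets.

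### 3.2 Critical Seed Length

For $0<r<1$ and $0<k<d<P$, write

$$
B(r):=\frac P2\log_2\frac1{1-r},\qquad
r_*:=\frac{k(P-d)}{d(P-k)},\qquad
B_*:=B(r_*)=\frac P2\log_2\frac{1-k/P}{1-k/d}.
$$

**Theorem 1 (Optimal seed length).** *Fix $\eta\in(0,1)$ and put $m=\min\{k,P-d\}$. Along any sequence of parameters with*

$$
m\to\infty,\qquad \frac{d-k}{\sqrt m}\to\infty,\qquad \frac{\min\{B_*,\log_2n\}}{\ln P}\to\infty,
$$

*we have*

$$
b_\eta(P,k,d,n)=(1+o(1))\min\{B_*,\ \log_2n\}.
$$

**Implications of the theorem.** The second assumption says that $d$ lies beyond the window of Fact 1. For $n=\infty$, solving $b=B_*$ gives (1). If also $d=o(P)$, the formula specializes as follows.

| Latent dimension | Necessary and sufficient seed length |
|---|---|
| $d=(1+\gamma)k$ | $\sim\frac P2\log_2(1+1/\gamma)$ |
| $d=2k$ | $\sim P/2$ |
| $d/k\to\infty$ | $\sim Pk/(2d\ln2)$ |

Half a random bit per parameter thus costs a factor of two in latent dimension. A seed with $b=o(P)$ bits costs a factor of about $P/(2b\ln2)$.

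Theorem 1 is derived in Appendix C from two nonasymptotic results. For the first, define

$$
r_b:=1-\bigl[(2^b+P)\sqrt{2P}\bigr]^{-2/(P-3)} .
$$

**Theorem 2 (A hard target for every seeded map).** *Let $1\le d<P$ and $\eta\in(0,1)$, and suppose that $d_+:=d+\sqrt{2\mu/\eta}<P$. For every $b$-bit map of dimension $d$ there is a target $S$, defined by at most $2(2^b+P)$ half-spaces, that is reached with probability at most $\eta$ and satisfies*

$$
\frac{d_{\rm conic}(S)-1}{P-d_{\rm conic}(S)}\le r_b\,\frac{d_+}{P-d_+}.
\tag{3}
$$

*If instead $d_+:=(\sqrt d+\sqrt{2b+2})^2<P$, the same holds with a target that no seed reaches.*

**Theorem 3 (A matching nested map).** *Let $r\in[1/P,1)$ and $\eta\in(0,1)$, and let*

$$
b\ge B(r)+c\Bigl(\sqrt{B(r)\ln P}+\ln(P/\eta)\Bigr).
\tag{4}
$$

*There is a nested $b$-bit map with the following property. For every $1\le d<P$ and every target $S$ whose conic dimension $k$ satisfies*

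$$
\frac{Pk}{k+r(P-k)}\le d-1-t_\eta\sqrt\mu,
\tag{5}
$$

*the map at dimension $d$ reaches $S$ with probability at least $1-\eta$.*

These are proved in Appendices A and B.

**Remark 1 (A numerical instance).** One ResNet-18 experiment in [1] has $P=11{,}173{,}962$ and $d=2^{20}$. Take any map of this size driven by one 64-bit seed. Then $r_b<106/P$, and the second choice of $d_+$ gives $d_+/(P-d_+)<0.107$. So some target with $d_{\rm conic}<13$ is missed by all $2^{64}$ slices of dimension $1{,}048{,}576$. By Fact 1, a Gaussian slice of dimension $72$ reaches the same target with probability above $0.99$.

**Remark 2 (The target as a low-loss region).** The loss $\operatorname{dist}^2(\theta,S)$ is convex and continuously differentiable. For small $\varepsilon>0$, its $\varepsilon$-sublevel set is a target containing $S$, so its conic dimension is no larger. By compactness, it is still missed by the finitely many slices that miss $S$.

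### 3.3 Nonconvex Sets

For nonconvex regions, [1, 3] use Gordon's theorem. For nonempty $T\subset\mathbb S^{P-1}$, let $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$.

**Fact 2** ([7], with Gaussian concentration). *If $A$ is a $P\times d$ standard Gaussian matrix and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$,*

$$
\sup_{v\in T}\bigl|\|A^\top v\|-\sqrt d\bigr|\le w(T)+1+t .
$$

**Theorem 4 (Gordon's theorem with $b$ random bits).** *Let $1\le d<P$ and $\eta\in(0,1)$.*

*(a) If $r\in[1/P,1)$ and $b$ satisfies (4), there is a $b$-bit map of dimension $d$ such that, for every nonempty $T\subset\mathbb S^{P-1}$, with probability at least $1-\eta$,*

$$
\sup_{v\in T}\bigl|\|A_s^\top v\|-\sqrt d\bigr|\le\frac{w(T)}{\sqrt r}+2+\sqrt{2\ln(4/\eta)}.
$$

*(b) Suppose that $d_+=d+\sqrt{2\mu/\eta}<P$. For every $b$-bit map of dimension $d$ there is a finite $T\subset\mathbb S^{P-1}$ with $w(T)\le1+\sqrt{r_bd_+}$ that meets $\ker A_s^\top$ with probability at least $1-\eta$.*

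Fix $\eta$, and let $b/\ln P$, $P-d$ and $(1-4^{-b/P})d$ tend to infinity. Then the two parts match. The best $b$-bit kernel escapes all sets up to squared width

$$
(1+o(1))\bigl(1-4^{-b/P}\bigr)d,
$$

where a Gaussian kernel achieves $(1+o(1))d$. The proof is in Appendix D.

### 3.4 Short Seeds and Explicit Maps

Long seeds are needed only for targets with long descriptions.

**Proposition 5 (Targets with few parameters).** *Let $\eta\in(0,1)$. For each class below there is a nested $b$-bit map whose probability of reaching $S$ is within $\eta$ of that of a Gaussian slice, for every $S$ in the class and every $d\le P$:*

1. *convex hulls of at most $n$ points, if $2^b\ge c\,nP^2\ln(nP)/\eta^2$;*
2. *intersections of at most $n$ half-spaces, under the same condition;*
3. *sets $\{\theta:(\theta-\Delta)^\top H(\theta-\Delta)\le\varepsilon\}$ with $H\succeq0$, if $2^b\ge cP^3/\eta^2$.*

The third class underlies the curvature predictors of [1]. For this class, $\log_2(P/d)$ bits are also necessary. If $2^bd<P$, some unit vector $u$ is orthogonal to every slice. The loss $(\langle u,\theta\rangle-1)^2$ is then constant on all of them, although a Gaussian line minimizes it.

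The maps above are obtained by the probabilistic method. Away from the transition, an explicit map loses only a logarithm.

**Proposition 6 (An explicit generator).** *Let $k\ge1$, $ck\le d\le P$ and $q\ge c(Pk/d+\ln P)$. If the entries of the $P\times d$ matrix $A$ are $q$-wise independent uniform signs, then $\operatorname{range}(A)$ meets each target with $d_{\rm conic}\le k$ with probability at least $0.98$.*

Such signs are obtained by evaluating a random polynomial of degree less than $q$ over a binary field with at least $dP$ elements and keeping one bit of each value. The seed has $O(q\log P)$ bits. If $ck\le d\le P/2$ and Theorem 1 applies with $n=\infty$, this is within a factor $O(\log P)$ of optimal.

## 4 Discussion and Conclusion

**Seed length and latent dimension trade against each other.** Under the assumptions of Theorem 1 with $k\ll d\ll P$, a guarantee for all convex targets forces $bd\ge(1-o(1))Pk/(2\ln2)$. The seed and the latent vector together then occupy $\Omega(\sqrt{Pk})$ bits, however the map is designed.

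**The quadratic and conic theories need different amounts of randomness.** Every quadratic success curve can be reproduced with $O(\log P)$ bits. The general conic guarantee needs order $P$ bits, even with a constant factor of slack in $d$. Tests on quadratic losses therefore cannot certify that a generator inherits the conic theorem.

**Limitations and future directions.** The results concern accessibility by linear maps and do not address optimization or generalization. The hard target depends on the generator and is defined by about $2^{b+1}$ half-spaces. Theorem 1 shows that a description of roughly this size is unavoidable. We do not claim that ordinary training problems defeat ordinary generators. The optimal map is a table of $2^b$ matrices, and whether an efficient generator attains the same constant remains open.

**Conclusion.** In the range of Theorem 1, restricting a map to $b$ random bits multiplies the critical ratio $d/(P-d)$ by $(1-4^{-b/P})^{-1}$ in the worst case. No linear map does better, and a suitable one does no worse.

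## Appendix A: Construction of the Hard Target

The target is a polytope around a unit vector $u$. Each slice approaches $u$ from one direction, and one pair of facets cuts that direction off. The following lemma shows that all these cuts together leave the polytope wide.

**Lemma 1 (Correlation with finitely many directions).** *Let $W$ be a nonempty set of at most $2^b+P$ unit vectors in $\mathbb R^{P-1}$, and let $x$ be standard Gaussian in $\mathbb R^{P-1}$. Then*

$$
\mathbb E\max_{\omega\in W}\langle x,\omega\rangle^2\le(P-1)r_b .
$$

*Proof.* Let $\xi=x/\|x\|$ and $p=(P-3)/2$. For a unit vector $\omega$, the variable $1-\langle\xi,\omega\rangle^2$ has law ${\rm Beta}(\frac{P-2}2,\frac12)$. Therefore

$$
\mathbb E\bigl(1-\langle\xi,\omega\rangle^2\bigr)^{-p}
=\sqrt\pi\,\frac{\Gamma(\frac{P-1}2)}{\Gamma(\frac{P-2}2)}\le\sqrt{2P}.
$$

Put $Z=\max_{\omega\in W}\langle\xi,\omega\rangle^2$. By Jensen's inequality,

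$$
(1-\mathbb EZ)^{-p}\le\mathbb E(1-Z)^{-p}\le(2^b+P)\sqrt{2P},
$$

so $\mathbb EZ\le r_b$. The claim follows because $\|x\|$ is independent of $\xi$. ∎

*Proof of Theorem 2.* For each seed, choose a $d$-dimensional subspace $E_s\supset\operatorname{range}(A_s)$. For a unit vector $u$, put $a_s=\|\Pi_{E_s}u\|^2$, and call $s$ *typical* if $a_s<d_+/P$.

*Choice of $u$.* Let $u$ be uniform on the sphere. Then $a_s$ has law ${\rm Beta}(\frac d2,\frac{P-d}2)$. So $Pa_s$ has mean $d$ and variance $2d(P-d)/(P+2)\le2\mu$. For the first choice of $d_+$, Chebyshev's inequality shows that each seed is atypical with probability at most $\eta$. Fix $u$ for which at most an $\eta$ fraction of the seeds is atypical.

For the second choice, we use concentration on the sphere [19]. A 1-Lipschitz function on $\mathbb S^{P-1}$ exceeds its mean by at least $t$ with probability at most $e^{-(P-2)t^2/2}$. The function $\sqrt{a_s}$ is 1-Lipschitz with mean at most $\sqrt{d/P}$. Each seed is thus atypical with probability at most $e^{-(P-2)(b+1)/P}<2^{-b}$, and we fix $u$ for which every seed is typical.

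*The polytope.* For typical $s$, write

$$
\Pi_{E_s}u=a_su+\sqrt{a_s(1-a_s)}\,\omega_s
\tag{6}
$$

with $\omega_s$ a unit vector in $u^\perp$, chosen arbitrarily if $a_s=0$. Let $W$ consist of these vectors and an orthonormal basis of $u^\perp$. Then $\phi(x)=\max_{\omega\in W}|\langle x,\omega\rangle|$ is a norm on $u^\perp$. Set

$$
\tau=\sqrt{\frac{d_+}{P-d_+}},\qquad S=\{u+x:\ x\in u^\perp,\ \tau\phi(x)\le1\}.
$$

This is a target defined by at most $2|W|+2\le2(2^b+P)$ half-spaces. Its cone is

$$
C_S=\{tu+x:\ x\in u^\perp,\ t\ge\tau\phi(x)\}.
$$

*Typical seeds miss.* Suppose that $s$ is typical and $u+x\in E_s$ with $x\in u^\perp$. By (6),

$$
1=\langle u+x,u\rangle=\langle u+x,\Pi_{E_s}u\rangle
=a_s+\sqrt{a_s(1-a_s)}\,\langle x,\omega_s\rangle .
$$

Hence $1=\sqrt{a_s/(1-a_s)}\,\langle x,\omega_s\rangle<\tau\phi(x)$, so $u+x\notin S$.

*The conic dimension.* Write $g=g_0u+x$ with $x\in u^\perp$, and put $y=\tau^2r_b$ and $\alpha=1/(1+y)$. The point $\alpha(\tau\phi(x)u+x)$ lies in $C_S$. Since $g_0$ is centered and independent of $x$, Lemma 1 gives

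$$
d_{\rm conic}(S)\le1+\alpha^2\tau^2\,\mathbb E\phi(x)^2+(1-\alpha)^2(P-1)
\le1+(P-1)\frac y{1+y}.
$$

This rearranges to (3). ∎

## Appendix B: Construction of the Matching Map

We first replace an arbitrary target by an inscribed polytope. We then choose the seeds so that they behave like Gaussian slices on all such polytopes.

Fix $r\in[1/P,1)$ and put

$$
\rho=\sqrt r,\qquad I=\frac P2\ln\frac1{1-r},\qquad L=6\ln(3P),\qquad
M=\bigl\lceil e^{I+2\sqrt{IL}+2L}\bigr\rceil .
$$

Let $g,\xi,g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^P$, and let $g'=\rho g+\sqrt{1-r}\,\xi$.

### B.1 Sampling a Gaussian conditional expectation

**Lemma 2 (Nonnegative sampling weights).** *There are weights $\lambda_j=\lambda(g,g_j)\ge0$ such that every measurable map $f$ from $\mathbb R^P$ to a Euclidean space with $\|f(x)\|\le\|x\|$ satisfies*

$$
\mathbb E\Bigl\|\sum_{j=1}^M\lambda_jf(g_j)-\mathbb E[f(g')\mid g]\Bigr\|^2\le\frac1{9P^2}.
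$$

*Proof.* Given $g=x$, the law of $g'$ has density

$$
\Lambda(x,y)=\exp\Bigl(I+\frac{\|y\|^2}2-\frac{\|y-\rho x\|^2}{2(1-r)}\Bigr)
$$

with respect to standard Gaussian measure. The vectors $g'+\xi$ and $g'-\xi$ are independent, with coordinate variances $2\pm2\sqrt{1-r}$. Hence

$$
\ln\Lambda(g,g')=I+\tfrac12\langle g'+\xi,g'-\xi\rangle=I+\rho\langle X,Y\rangle
$$

for independent standard Gaussian vectors $X,Y$. For $0<t<1$,

$$
\ln\mathbb Ee^{t\langle X,Y\rangle}=-\frac P2\ln(1-t^2)\le\frac{Pt^2}{2(1-t)}.
$$

The Chernoff bound therefore gives $\mathbb P(\langle X,Y\rangle>\sqrt{2PL}+L)\le e^{-L}$. Since $rP\le2I$, the level $K=e^{I+2\sqrt{IL}+L}$ satisfies

$$
\mathbb P\bigl(\Lambda(g,g')>K\bigr)\le e^{-L}.
$$

Take $\lambda_j=M^{-1}\Lambda(g,g_j)\mathbf 1\{\Lambda(g,g_j)\le K\}$. Given $g$, the terms $\lambda_jf(g_j)$ are independent, and their sum has mean $\mathbb E[f(g')\mathbf 1\{\Lambda(g,g')\le K\}\mid g]$. The expected conditional variance of the sum is at most

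$$
\frac KM\,\mathbb E\bigl[\Lambda(g,g_1)\|g_1\|^2\bigr]=\frac{KP}M\le Pe^{-L}.
$$

By Jensen's inequality and Cauchy–Schwarz, the expected squared bias is at most

$$
\mathbb E\bigl[\|g'\|^2\mathbf 1\{\Lambda(g,g')>K\}\bigr]\le\sqrt{P(P+2)}\,e^{-L/2}.
$$

The two bounds add to at most $3Pe^{-L/2}=1/(9P^2)$. ∎

### B.2 Inscribed polytopes

**Lemma 3 (Polytope approximation in conic dimension).** *Every target $S$ with $d_{\rm conic}(S)=k$ contains a convex hull $S'$ of at most $M$ points with*

$$
d_{\rm conic}(S')\le k_r+1,\qquad k_r:=\frac{Pk}{k+r(P-k)}.
$$

*Proof.* Let $f=\Pi_{C_S}$ and $\delta=P-k$. Projection onto a closed convex cone satisfies $\langle x,f(x)\rangle=\|f(x)\|^2$. So the remainder $e(x)=f(x)-(\delta/P)x$ satisfies

$$
\mathbb E\langle g',e(g')\rangle=0,\qquad \mathbb E\|e(g')\|^2=\frac{\delta k}P .
$$

Put $\bar e=\mathbb E[e(g')\mid g]$ and

$$
F=\mathbb E[f(g')\mid g]=\frac{\rho\delta}P\,g+\bar e .
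$$

Since $\mathbb E[g\mid g']=\rho g'$, we have $\mathbb E\langle g,\bar e\rangle=\rho\,\mathbb E\langle g',e(g')\rangle=0$. By Jensen's inequality, $\mathbb E\|\bar e\|^2\le\delta k/P$. With $\alpha=\rho P/(k+r\delta)$, it follows that

$$
\mathbb E\|g-\alpha F\|^2
\le\Bigl(1-\frac{\alpha\rho\delta}P\Bigr)^2P+\frac{\alpha^2\delta k}P
=\frac{Pk^2+rP\delta k}{(k+r\delta)^2}=k_r .
$$

Let $C'\subset C_S$ be the cone generated by $f(g_1),\dots,f(g_M)$. It is independent of $g$. It contains $\alpha\sum_j\lambda_jf(g_j)$, because the weights are nonnegative. Since $\alpha\le1/\rho\le\sqrt P$ and $k_r\le P$, Lemma 2 and the triangle inequality in $L^2$ give

$$
\mathbb E\operatorname{dist}^2(g,C')\le\Bigl(\sqrt{k_r}+\frac1{3\sqrt P}\Bigr)^2\le k_r+1 .
$$

Fix $g_1,\dots,g_M$ for which the expectation over $g$ obeys this bound. Each $f(g_j)$ is a nonnegative multiple of some $\theta_j\in S$. Then $S'=\operatorname{conv}\{\theta_1,\dots,\theta_M\}$ satisfies $C_{S'}\supset C'$, which proves the lemma. ∎

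### B.3 Selecting the seeds

**Fact 3** ([20]; [21, Section 8.3]). *Consider a family of subsets of a Euclidean space indexed by $p$ real parameters. Suppose membership is a fixed Boolean combination of $\sigma$ polynomial equalities and inequalities, of degree at most $D$ in the point and the parameters. Then the family has VC dimension at most $V=2p\log_2(8eD\sigma)$. For every probability measure and every $N\ge c_0V/\eta^2$, there are $N$ points whose empirical measure is within $\eta$ of that measure on every set of the family.*

*Proof of Proposition 5.* We apply Fact 3 to Gaussian measure on $P\times P$ matrices. The sets are the events that the first $d$ columns $A=(a_1,\dots,a_d)$ reach $S$. The parameters are $d$ and the description of $S$. Listing the possible values of $d$ multiplies $\sigma$ by $O(P)$.

The range of $A$ meets $\operatorname{conv}\{\theta_j\}$ exactly when $(0,1)$ lies in the cone generated by the vectors $(\theta_j,1)$ and $(\pm a_i,0)$. By Farkas' lemma, it misses $\{\theta:\langle u_j,\theta\rangle\le\beta_j\text{ for all }j\}$ exactly when $(0,-1)$ lies in the cone generated by the vectors $(A^\top u_j,\beta_j)$.

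In both cases we ask whether a nonzero vector $y$ lies in a cone with at most $n+2P$ generators, in dimension at most $P+1$. By Carathéodory's theorem, this holds exactly when some matrix $U$ formed from at most $P+1$ of the generators satisfies

$$
\det(U^\top U)>0,\qquad z:=\operatorname{adj}(U^\top U)U^\top y\ge0,\qquad Uz=\det(U^\top U)\,y .
$$

Thus $p=O(nP)$, $D=O(P)$ and $\ln\sigma=O(P\ln(nP))$. This gives $V=O(nP^2\ln(nP))$.

For a quadratic set, the least residual is the squared distance from $H^{1/2}\Delta$ to the range of $H^{1/2}A$. By the Gram determinant formula, it is at most $\varepsilon$ exactly when some set $J$ of columns, possibly empty, satisfies

$$
\det(A_J^\top HA_J)>0,\qquad
\det\bigl([A_J,\Delta]^\top H[A_J,\Delta]\bigr)\le\varepsilon\det(A_J^\top HA_J).
$$

Here $p=O(P^2)$, $D=O(P)$ and $\ln\sigma=O(P)$, so $V=O(P^3)$. ∎

*Proof of Theorem 3.* Apply part 1 of Proposition 5 with $n=M$ and accuracy $\eta/2$. Condition (4) permits this, because $I=B(r)\ln2$ and

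$$
\ln M+\ln\ln(MP)\le I+O\bigl(\sqrt{I\ln P}+\ln P\bigr).
$$

The resulting map depends on neither $S$ nor $d$.

Let $S$ and $d$ satisfy (5). The polytope $S'\subset S$ of Lemma 3 satisfies (2), so a Gaussian slice reaches it with probability at least $1-\eta/2$. The seeded map therefore reaches $S'$, and hence $S$, with probability at least $1-\eta$. ∎

## Appendix C: Asymptotics of the Seed Length

*Proof of Theorem 1.* Implied constants may depend on $\eta$.

*Stability of $B$.* Put

$$
\gamma=-\ln r_*=\ln\frac dk+\ln\frac{P-k}{P-d}\ge\ln\Bigl(1+\frac{d-k}m\Bigr).
$$

The assumptions give $m^{-1/2}=o(\min\{\gamma,1\})$. The function $\Phi(x)=-\ln(1-e^{-x})$ satisfies $\Phi(x)\ge e^{-x}$, so

$$
|(\ln\Phi)'(x)|\le\frac1{1-e^{-x}}\le1+\frac1x .
$$

Consequently,

$$
r=r_*\,e^{O(m^{-1/2})}\quad\Longrightarrow\quad r<1\text{ eventually, and }B(r)=(1+o(1))B_* .
\tag{7}
$$

Moving $d$ by $O(\sqrt\mu)$ changes $\ln\frac d{P-d}$ by $O(\mu^{-1/2})$. This is $O(m^{-1/2})$, since $\mu\ge m$.

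*Upper bound.* Let

$$
d_-=d-1-t_\eta\sqrt\mu,\qquad r=\frac{k(P-d_-)}{d_-(P-k)}.
$$

Then (7) applies. Since $B(r)\to\infty$, eventually $r\ge1/P$. The left side of (5) is increasing in the conic dimension and equals $d_-$ at $k$. Theorem 3 therefore gives $b_\eta\le(1+o(1))B_*$.

Moreover, $r<1$ means $k<d_-$, so (2) holds for every admissible target. For finite $n$, part 2 of Proposition 5 with accuracy $\eta/2$ then gives $b_\eta\le(1+o(1))\log_2n$.

*Lower bound.* Suppose that a $b$-bit map meets the requirement of Definition 2. Apply Theorem 2 with $(1-\eta)/2$ in place of $\eta$. Eventually $d_+<P$. The resulting target is reached with probability less than $1-\eta$, so it cannot be admissible.

One possibility is that $2(2^b+P)>n$. This gives $b\ge(1-o(1))\log_2n$.

Otherwise $d_{\rm conic}(S)>k$, and (3) gives

$$
r_b>r':=\frac{(k-1)(P-d_+)}{d_+(P-k)} .
$$

By the definition of $r_b$ and by (7),

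$$
\log_2\bigl[(2^b+P)\sqrt{2P}\bigr]=\frac{P-3}P\,B(r_b)\ge\frac{P-3}P\,B(r')=(1-o(1))B_* .
$$

The left side is at most $b+O(\ln P)$, and $\ln P=o(B_*)$. Hence $b\ge(1-o(1))B_*$. ∎

## Appendix D: Arbitrary Sets and Explicit Generators

### D.1 Gordon's theorem

*Proof of Theorem 4.* (a) We use the notation of Appendix B. Let $\epsilon=1/(9P)$, and fix an $\epsilon$-net of $\mathbb S^{P-1}$ with at most $(3/\epsilon)^P$ points. The function $h(x)=\sup_{v\in T}\langle x,v\rangle$ is 1-Lipschitz and positively homogeneous.

Let $u_j$ be a net point nearest to $g_j/\|g_j\|$, and let $\beta_j=\epsilon\lceil h(u_j)/\epsilon\rceil$. Define

$$
T'=\{v\in\mathbb S^{P-1}:\langle u_j,v\rangle\le\beta_j\text{ for all }j\le M\}\supset T .
$$

Every $v\in T'$ satisfies $\langle g_j,v\rangle\le h(g_j)+3\epsilon\|g_j\|$. Since the weights of Lemma 2 are nonnegative,

$$
\rho\sup_{v\in T'}\langle g,v\rangle
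\le\Bigl\|\rho g-\sum_j\lambda_jg_j\Bigr\|+\sum_j\lambda_jh(g_j)+3\epsilon\sum_j\lambda_j\|g_j\| .
$$

Take expectations and apply Lemma 2 to $f(x)=x$, $f(x)=h(x)$ and $f(x)=\|x\|$. This gives

$$
\rho\,\mathbb Ew(T')\le w(T)+\frac2{3P}+3\epsilon\Bigl(\sqrt P+\frac1{3P}\Bigr)\le w(T)+\frac1{\sqrt P}.
$$

So some realization satisfies $w(T')\le w(T)/\rho+1$.

Whatever $T$ is, the set $T'$ belongs to a fixed family of at most $(27P)^{(P+1)M}$ nonempty sets. Draw $2^b$ independent Gaussian matrices. For each set in the family, a given matrix violates the bound of Fact 2 with $t=\sqrt{2\ln(4/\eta)}$ with probability at most $\eta/2$. By Hoeffding's inequality, more than an $\eta$ fraction of the matrices do so with probability at most $\exp(-2^b\eta^2/2)$.

Under (4), the union bound over the family is less than one. Fix a table of matrices that works for every set in the family. The bound for $T$ follows from the bound for $T'$.

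(b) We use the notation of Appendix A. By (6), the unit vector

$$
v_s=\sqrt{1-a_s}\,u-\sqrt{a_s}\,\omega_s
$$

is proportional to $u-\Pi_{E_s}u$, so it lies in $\ker A_s^\top$. Let $T$ consist of these vectors for the typical seeds. For $g=g_0u+x$ we have $\langle g,v_s\rangle\le|g_0|+\sqrt{d_+/P}\,\phi(x)$. Lemma 1 now gives $w(T)\le1+\sqrt{r_bd_+}$. ∎

### D.2 Limited independence

The next proof is the chaining argument of [9, 10], stopped at the scale where the operator norm controls the remainder.

*Proof of Proposition 6.* Let $T=C_S^\circ\cap\mathbb S^{P-1}$. Then $w(T)\le\mathbb E\|\Pi_{C_S^\circ}g\|\le\sqrt k$. If the slice misses $S$, strict separation gives some $v\in T$ with $A^\top v=0$. We show that this is unlikely.

The majorizing measure theorem [22] provides sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ whose nearest-point maps $\pi_j$ satisfy

$$
\sum_{j\ge0}2^{j/2}\|v-\pi_jv\|\le c_0\sqrt k\qquad\text{for all }v\in T.
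\tag{8}
$$

For independent signs, a unit vector $x$ and $p\ge2$, the standard subgaussian estimates [21] give

$$
\bigl\|\,\|A^\top x\|^2-d\,\bigr\|_{L^p}\le c_0(\sqrt{dp}+p),\qquad
\bigl\|\,\|A\|\,\bigr\|_{L^p}\le c_0(\sqrt P+\sqrt p).
$$

Polynomials of degree at most $q$ have the same expectation under $q$-wise independence. We apply this to $(\|A^\top x\|^2-d)^p$ with $p=2^{j+1}$, and to $\operatorname{tr}[(A^\top A)^p]$ with $p=\lceil\ln P\rceil$.

In the first case, Markov's inequality at $e^4$ times the $L^p$ bound has failure probability at most $e^{-2^{j+3}}$. A union bound then shows that, with probability at least $0.98$, we have $\|A\|\le c_1\sqrt P$ and

$$
\bigl|\|A^\top x\|^2-d\|x\|^2\bigr|\le c_1\bigl(\sqrt{d2^j}+2^j\bigr)\|x\|^2
\tag{9}
$$

for all $x\in T_j\cup(T_j-T_{j-1})$ and all $j\ge1$ with $2^{j+2}\le q$.

Let $K\ge2$ be a large absolute constant. Choose $j_0\le j_1$ with

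$$
2^{j_0}\in[Kk,2Kk),\qquad 2^{j_1}\in[KPk/d,\,2KPk/d).
$$

If $c$ is large in terms of $K$, then (9) applies up to level $j_1$ and gives $\|A^\top\pi_{j_0}v\|\ge\sqrt d/2$. By (8) and (9), every $v\in T$ also satisfies

$$
\begin{aligned}
\|A^\top(v-\pi_{j_0}v)\|
&\le c_2\sum_{j_0<j\le j_1}\bigl(\sqrt d+2^{j/2}\bigr)\|\pi_jv-\pi_{j-1}v\|+c_1\sqrt P\,\|v-\pi_{j_1}v\|\\
&\le c_3\bigl(\sqrt{d/K}+\sqrt k\bigr).
\end{aligned}
$$

Choosing first $K$ and then $c$ large makes this at most $\sqrt d/4$. Hence $\|A^\top v\|\ge\sqrt d/4$ on $T$, and the slice meets $S$. ∎
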